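# A SHORT PROOF OF POSTERIOR PROPRIETY IN BAYESIAN EXTREME VALUE ANALYSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Northrop and Attalides proved that a uniform prior gives a proper posterior for the generalized Pareto (GP) distribution once there are three observations, and for the generalized extreme value (GEV) distribution once there are four. They also proved that the maximal data information priors, and the Jeffreys prior for the GEV distribution, fail at every sample size. We derive all seven of their theorems from a change of variables and one elementary lemma, without dividing the range of the shape parameter $\xi$ into cases. The argument shows that the integrated likelihood of $\xi$ has exact order $(1+|\xi|)^{1-m}$ for $m$ threshold excesses and $(1+|\xi|)^{2-n}$ for $n\ge2$ block maxima. This gives a necessary and sufficient condition for propriety, and shows that the sample sizes three and four cannot be reduced.

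*Key words and phrases:* Generalized extreme value distribution, generalized Pareto distribution, integrated likelihood, posterior propriety, reference prior.

## 1. Introduction

Two families of distributions underlie most statistical work on extremes. Excesses of a high threshold are described by the generalized Pareto (GP) distribution (Pickands, 1975),

$$F_{GP}(z)=1-(1+\xi z/\sigma)_+^{-1/\xi},\qquad z>0, \tag{1.1}$$

and block maxima by the generalized extreme value (GEV) distribution (Jenkinson, 1955),

$$F_{GEV}(y)=\exp\left\{-[1+\xi(y-\mu)/\sigma]_+^{-1/\xi}\right\}. \tag{1.2}$$

Here $\sigma>0$, $\mu,\xi\in\mathbb R$ and $x_+=\max(x,0)$, and the case $\xi=0$ is defined by continuity. Priors obtained for these parameters from formal rules are usually improper, so one must check that the posterior can be normalized.

Eugenia Castellanos and Cabras (2007) did this for the GP distribution under the Jeffreys prior. Northrop and Attalides (2016), henceforth NA, treated the other standard priors. Their main positive result is that the uniform prior gives a proper posterior for three or more excesses, or for four or more maxima. They consider $\xi<-1$, $-1<\xi<0$ and $\xi>0$ separately in each model, and bound the six resulting integrals using integer and fractional GP moments and an inequality for products. Five further arguments give their other five theorems.

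We know of no shorter proof of these results. Among later papers, Moins et al. (2023) invoke a result of NA in studying a Poisson process model. Zhang and Shaby (2021) refine the calculations of NA, over five regions of the parameter space, to prove asymptotic posterior normality. Zhang and Shaby (2023) derive further reference priors for the GEV distribution, some of which never give a proper posterior.

Our proof fixes $\xi$ and replaces the other parameters by the positions of the outermost observations on the standard exponential or Gumbel scale. The prior and these observations then combine into a finite measure that is free of $\xi$. Every other observation contributes a factor of order $1/(1+|\xi|)$, so propriety is decided by counting factors.

The change of variables is a standard one. It expresses the fact that, in a scale or location-scale model, the marginal density of a minimal sample does not depend on the error distribution (Berger, Pericchi and Varshavsky, 1998). What we add is the choice of the outermost observations as the minimal sample, together with a two-sided bound for the remaining ones that holds for all $\xi$ at once. Two parts of this have precedents in NA. For $\xi<-1$ they too use the gaps below the largest observation, and for $\xi>3$ they obtain a GEV lower bound of the correct order. We assume none of their theorems or estimates.

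Section 2 describes the priors. Sections 3 and 4 state the results for the GP and GEV distributions, and section 5 notes some consequences. All proofs are in the appendix. References to theorems of NA follow the numbering in arXiv:1505.04983.

## 2. Reference priors for extreme value distributions

Three rules are considered; see Kass and Wasserman (1996) for background. Write $f(\cdot\mid\phi)$ for the density of an observation $Y$ and $I(\phi)$ for the Fisher information.

*Uniform priors.* These are flat in $\log\sigma$, in $\xi$ and, where it is present, in $\mu$.

*Jeffreys priors.* These are proportional to $\{\det I(\phi)\}^{1/2}$. As in NA, we take $\phi=(\sigma,\xi)$, with $\mu$ held fixed in the GEV case.

*Maximal data information (MDI) priors.* These are proportional to $\exp\{\mathrm E[\log f(Y\mid\phi)]\}$.

In both models each rule produces a prior of the form

$$\pi(\xi)/\sigma. \tag{2.1}$$

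We allow $\pi(\xi)$ to be any non-negative measurable function that is not zero almost everywhere. The notation $A(\xi)\asymp B(\xi)$ means that $A(\xi)/B(\xi)$ lies between two positive finite constants for all $\xi\in\mathbb R$. The constants may depend on the data.

## 3. Generalized Pareto (GP) distribution

As in NA, let the excesses be $0<z_1<\cdots<z_m$. Under (2.1) the normalizing constant of the posterior is $\int\pi(\xi)C_m(\xi)\,d\xi$, where

$$C_m(\xi)=\int_0^\infty\prod_{i=1}^m f_{GP}(z_i\mid\sigma,\xi)\,\frac{d\sigma}{\sigma} \tag{3.1}$$

is the integrated likelihood of $\xi$.

### 3.1 Prior densities

The uniform prior has $\pi(\xi)=1$. The Jeffreys prior has $\pi(\xi)=(1+\xi)^{-1}(1+2\xi)^{-1/2}$ on $\xi>-1/2$. The MDI prior has $\pi(\xi)=e^{-\xi}$ on $\mathbb R$, and the truncated MDI prior is its restriction to $\xi\ge-1$.

### 3.2 Results

**Theorem 1.** *For every $m\ge1$ we have $C_m(\xi)\asymp(1+|\xi|)^{1-m}$. Hence the prior (2.1) gives a proper posterior if and only if*

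$$\int_{-\infty}^\infty\frac{\pi(\xi)}{(1+|\xi|)^{m-1}}\,d\xi<\infty. \tag{3.2}$$

**Corollary to theorem 1.**

(a) *If $\pi(\xi)$ is integrable then the posterior is proper for all $m\ge1$. This covers the Jeffreys and truncated MDI priors.*

(b) *Under the MDI prior the posterior is improper for all $m$.*

(c) *Under the uniform prior the posterior is proper if and only if $m\ge3$.*

Parts (a), (b) and (c) contain theorems 1, 2 and 3 of NA respectively.

## 4. Generalized extreme value (GEV) distribution

As in NA, let the maxima be $y_1<\cdots<y_n$. The normalizing constant is now $\int\pi(\xi)K_n(\xi)\,d\xi$, where

$$K_n(\xi)=\int_0^\infty\!\int_{-\infty}^\infty\prod_{i=1}^n f_{GEV}(y_i\mid\mu,\sigma,\xi)\,\frac{d\mu\,d\sigma}{\sigma}. \tag{4.1}$$

### 4.1 Prior densities

The uniform prior has $\pi(\xi)=1$. The MDI prior has $\pi(\xi)=e^{-\gamma\xi}$ on $\mathbb R$, where $\gamma$ is Euler's constant, and the truncated MDI prior is its restriction to $\xi\ge-1$. The Jeffreys prior, in the form stated by NA, has

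$$\pi(\xi)=\frac1{\xi^2}\left\{(p+A_1)\left(\frac p{\xi^2}+A_2\right)-\left(\frac p\xi+A_3\right)^2\right\}^{1/2},\qquad \xi>-\tfrac12. \tag{4.2}$$

Here, with $\psi$ denoting the digamma function,

$$
\begin{aligned}
p&=(1+\xi)^2\,\Gamma(1+2\xi),\\
q&=\Gamma(2+\xi)\{\psi(1+\xi)+(1+\xi)/\xi\},\\
A_1&=1-2\Gamma(2+\xi),\\
A_2&=\pi^2/6+(1-\gamma+1/\xi)^2-2q/\xi,\\
A_3&=1-\gamma+\{1-\Gamma(2+\xi)\}/\xi-q.
\end{aligned}
$$

### 4.2 Results

**Theorem 2.** *If $n=1$ then no prior of the form (2.1) gives a proper posterior. If $n\ge2$ then $K_n(\xi)\asymp(1+|\xi|)^{2-n}$, and hence the prior (2.1) gives a proper posterior if and only if*

$$\int_{-\infty}^\infty\frac{\pi(\xi)}{(1+|\xi|)^{n-2}}\,d\xi<\infty. \tag{4.3}$$

**Corollary to theorem 2.**

(a) *If $\pi(\xi)$ is integrable then the posterior is proper for all $n\ge2$. This covers the truncated MDI prior.*

(b) *Under the Jeffreys prior the posterior is improper for all $n$.*

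(c) *Under the MDI prior the posterior is improper for all $n$.*

(d) *Under the uniform prior the posterior is proper if and only if $n\ge4$.*

Part (a), together with the case $n=1$ of theorem 2, is theorem 4 of NA. Parts (b), (c) and (d) contain their theorems 5, 6 and 7.

## 5. Discussion

The proof explains the numbers three and four. One observation is used up by the scale parameter and, in the GEV model, another by the location parameter. Two more are needed because $(1+|\xi|)^{-2}$ is integrable and $(1+|\xi|)^{-1}$ is not.

The same count settles the existence of posterior moments. Taking $\pi(\xi)=|\xi|^r$ with $r>0$ shows that, under the uniform prior, $|\xi|^r$ has a finite posterior mean exactly when $r<m-2$ (GP) or $r<n-3$ (GEV). A posterior mean for $\xi$ therefore requires four excesses or five maxima.

NA prove propriety at the smallest sample size and pass to larger samples by Bayes' theorem. That step alone gives propriety for almost every larger sample, whereas theorems 1 and 2 cover every sample of distinct values. Some restriction on ties is unavoidable. If the largest excess occurs $j\ge2$ times and $\xi\le-2$, the integrand of (3.1) has order $(\sigma+\xi z_m)^{-j(1+1/\xi)}$ as $\sigma\downarrow-\xi z_m$. Since $j(1+1/\xi)\ge1$, we then have $C_m(\xi)=\infty$. Our proofs need only that the largest observation is not tied and, in the GEV case, that the smallest is not tied either.

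Finally, NA observe that the likelihood of the Poisson process model for exceedances is dominated by a GEV likelihood, when the notional number of blocks equals the number of exceedances. The sufficiency part of theorem 2 therefore carries over to that model.

## 6. Appendix

### 6.1 The density at an interior point

Fix $\xi\in\mathbb R$, and set $\mu=0$ in the GP case. Define

$$\ell(x)=\sigma+\xi(x-\mu),\qquad w(x)=\int_\mu^x\frac{dv}{\ell(v)},$$

the latter on the interval where $\ell>0$. For $\xi\ne0$ we have $w(x)=\xi^{-1}\log\{1+\xi(x-\mu)/\sigma\}$, the usual transformation to the exponential or Gumbel scale (Coles, 2001). For every $\xi$ it maps this interval onto $\mathbb R$, with inverse

$$x=\mu+\sigma Q(w),\qquad Q(w)=\int_0^w e^{\xi v}\,dv. \tag{6.1}$$

The function $Q$ is strictly increasing and $Q(0)=0$. Since $w(x)$ is a function of $(x-\mu)/\sigma$ and $w'(x)=1/\ell(x)$,

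$$\frac{\partial w(x)}{\partial\mu}=-\frac1{\ell(x)},\qquad \frac{\partial w(x)}{\partial\sigma}=-\frac{x-\mu}{\sigma\,\ell(x)}. \tag{6.2}$$

The distribution functions (1.1) and (1.2) are $1-e^{-w}$ and $\exp(-e^{-w})$. In both models the density is therefore

$$f(x)=g(w(x))/\ell(x) \tag{6.3}$$

where $\ell(x)>0$, and zero elsewhere. In the GP case $g(w)=e^{-w}$ for $w>0$, and in the GEV case $g(w)=\exp(-w-e^{-w})$. Each $g$ is a probability density that involves no parameters, is at most 1 and has finite moments of all orders. Each also exceeds $1/10$ on the part of its support lying in $[-1,2]$; by log-concavity it is enough to check the end points.

**Lemma.** *Suppose that $\ell>0$ on $[a,b]$, with $a=0$ in the GP case, and put $s=w(a)$ and $t=w(b)$. Let $d>0$ and $a+d\le x\le b-d$. Then*

$$(1+|\xi|)f(x)\le\frac{1+t-s}{d}. \tag{6.4}$$

*If also $-1\le s\le0$ and $1\le t\le2$, then*

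$$(1+|\xi|)f(x)\ge\frac1{10(b-a)}. \tag{6.5}$$

*Proof.* The graph of $\ell$ is a line of slope $\xi$. Move a distance $d$ from $x$ in a direction in which $\ell$ does not increase. Along this segment $\ell$ falls by $d|\xi|$ and stays positive, while the integral of $1/\ell$ over the segment is at least $d/\ell(x)$. Hence

$$\frac{d|\xi|}{\ell(x)}\le1,\qquad \frac d{\ell(x)}\le\int_a^b\frac{dv}{\ell(v)}=t-s.$$

Adding these and using $f\le1/\ell$ gives (6.4).

For (6.5), the mean value theorem applied to $w$ gives $x_0\in(a,b)$ with $\ell(x_0)=(b-a)/(t-s)\le b-a$. Therefore

$$\ell(x)\le\ell(x_0)+|\xi|(b-a)\le(1+|\xi|)(b-a).$$

Also $g(w(x))>1/10$, because $s<w(x)<t$. Now use (6.3). ∎

### 6.2 Proof of theorem 1 and its corollary

The integrand of (3.1) vanishes unless $\ell(z_m)>0$, in which case $\ell>0$ on $[0,z_m]$. By (6.1), the substitution $t=w(z_m)$ maps these values of $\sigma$ bijectively onto $(0,\infty)$, with inverse $\sigma=z_m/Q(t)$. By (6.2), $|dt/d\sigma|=z_m/\{\sigma\ell(z_m)\}$. Using (6.3) for $f(z_m)$, we obtain

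$$C_m(\xi)=\frac1{z_m}\int_0^\infty e^{-t}\prod_{i=1}^{m-1}f(z_i)\,dt.$$

For $m=1$ this equals $1/z_1$. For $m\ge2$ apply the lemma to each factor, with $[a,b]=[0,z_m]$, $s=0$ and $d=\min(z_1,\,z_m-z_{m-1})$:

$$(10z_m)^{1-m}\int_1^2e^{-t}\,dt\;\le\;z_m(1+|\xi|)^{m-1}C_m(\xi)\;\le\;d^{1-m}\int_0^\infty(1+t)^{m-1}e^{-t}\,dt.$$

Both bounds are positive, finite and free of $\xi$, which proves the theorem.

In the corollary, (a) holds because the integrand of (3.2) is at most $\pi(\xi)$. Part (b) holds because $e^{-\xi}(1+|\xi|)^{1-m}\to\infty$ as $\xi\to-\infty$. Part (c) holds because $(1+|\xi|)^{1-m}$ is integrable exactly when $m>2$. ∎

### 6.3 Proof of theorem 2

For $n=1$ the integral over $\mu$ in (4.1) equals 1, so $K_1(\xi)=\int_0^\infty d\sigma/\sigma=\infty$ for every $\xi$.

Let $n\ge2$ and $D=y_n-y_1$. The integrand of (4.1) vanishes unless $\ell>0$ on $[y_1,y_n]$. On this set of $(\mu,\sigma)$ substitute $s=w(y_1)$ and $t=w(y_n)$. By (6.1) this is a bijection onto the half-plane $s<t$, with inverse

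$$\sigma=\frac D{Q(t)-Q(s)},\qquad\mu=y_1-\sigma Q(s).$$

By (6.2) its Jacobian is

$$\frac{\partial(s,t)}{\partial(\mu,\sigma)}=\frac{(y_n-\mu)-(y_1-\mu)}{\sigma\,\ell(y_1)\,\ell(y_n)}=\frac D{\sigma\,\ell(y_1)\,\ell(y_n)}.$$

Using (6.3) for $f(y_1)$ and $f(y_n)$, we obtain

$$K_n(\xi)=\frac1D\iint_{s<t}g(s)\,g(t)\prod_{i=2}^{n-1}f(y_i)\,ds\,dt.$$

For $n=2$ this equals $1/(2D)$. For $n\ge3$ apply the lemma to each factor, with $[a,b]=[y_1,y_n]$ and $d=\min(y_2-y_1,\,y_n-y_{n-1})$:

$$
\begin{aligned}
D(1+|\xi|)^{n-2}K_n(\xi)&\le d^{2-n}\iint_{s<t}(1+t-s)^{n-2}g(s)\,g(t)\,ds\,dt,\\
D(1+|\xi|)^{n-2}K_n(\xi)&\ge(10D)^{2-n}\int_{-1}^0g(s)\,ds\int_1^2g(t)\,dt.
\end{aligned}
$$

Neither bound involves $\xi$. The first is finite because $g$ has moments of all orders, and the second is positive. ∎

### 6.4 Proof of the corollary to theorem 2

By theorem 2 we may take $n\ge2$. Parts (a), (c) and (d) follow from (4.3) exactly as in section 6.2. For (b) it suffices to show that (4.2) grows faster than every power of $\xi$ as $\xi\to\infty$.

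Like NA, we begin by collecting the terms in $p$. When the braces in (4.2) are expanded the terms in $p^2$ cancel, leaving

$$\xi^4\{\pi(\xi)\}^2=\kappa p+A_1A_2-A_3^2,\qquad \kappa=\frac{A_1}{\xi^2}+A_2-\frac{2A_3}{\xi}=\frac{\pi^2}6+(1-\gamma)^2.$$

Since $\psi(1+\xi)\sim\log\xi$, each $A_j$ is $O\{\xi^2\,\Gamma(1+\xi)\}$. Stirling's formula gives

$$\frac{\Gamma(1+2\xi)}{\Gamma(1+\xi)^2}\sim\frac{4^\xi}{\sqrt{\pi\xi}},$$

so $A_1A_2-A_3^2=o(p)$. Hence $\{\pi(\xi)\}^2\sim\kappa\,\Gamma(1+2\xi)/\xi^2$, which outgrows every power of $\xi$, and (4.3) fails for all $n$. ∎
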